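# A balanced penalty parameter for the primal dual semismooth Newton method in semidefinite programming

Claude

*Autonomous unpublished manuscript*

**Abstract.** The primal dual semismooth Newton method for semidefinite programming depends on a penalty parameter, and its local theory treats all values of this parameter alike. We show that one value is distinguished: the one at which the Jacobian of the projection onto the cone has trace equal to the number of constraints. For problems with Gaussian constraints and a planted solution, the method with this penalty converges superlinearly on a ball whose radius and rate constants do not depend on the dimension. Neither strict complementarity nor an eigenvalue gap of constant size is needed. An adaptive version reaches accuracy $\varepsilon$ from the origin in $O(\log\log(1/\varepsilon))$ iterations, uniformly in the dimension. For every other fixed multiple of this penalty, the uniform local rate is at best linear.

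## 1 Introduction

We consider the semidefinite program (SDP)
$$\min\ \langle M,X\rangle\quad\text{s.t.}\quad \mathcal AX=b,\quad X\succeq0, \tag{1}$$
where $\mathcal A:\mathbb S^n\to\mathbb R^m$ is onto. The method SSNCP of Deng, Hu, Deng and Wen [1] applies semismooth Newton steps to
$$F(y,x)=\big(\mathcal A\Pi(Z)-b,\ (x-\Pi(Z))/\sigma\big),\qquad Z=x+\sigma(\mathcal A^*y-M), \tag{2}$$
where $\Pi$ is the projection onto $\mathbb S^n_+$. Its local analysis allows any penalty $\sigma>0$. It applies once the error is below the smallest nonzero eigenvalue modulus of $Z$ at the solution. In a large problem, many eigenvalues may change sign before that happens. This paper asks whether convergence can already be superlinear while they do, and whether the answer depends on $\sigma$.

### 1.1 Literature review

Fast local convergence of semismooth Newton methods [2] for SDP rests on the strong semismoothness of $\Pi$ [3] and, classically, on nondegeneracy [4]. Efficient solvers were developed in [5, 6]. The regularity assumptions have since been weakened through correction steps [1, 7] and stratification [8]. These results concern a fixed instance. The standard estimate, recalled in Lemma 8, requires the Frobenius error to be smaller than the eigenvalue gap. Rules for the penalty have mostly been designed for ADMM, for example by balancing residuals [9] or by optimizing a worst-case bound [10].

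We borrow two ideas. In function spaces, semismoothness needs a gap between two norms, which a smoothing operator closes when a parameter is suitably matched [11, 12]. Here a random subspace plays the role of that operator. Our trace equation has the same form as the divergence-free calibration of message passing [13, 14], and as the equation for expected random projections in [15]. Lemma 5 is a deterministic equivalent of that kind. To our knowledge, the role of this equation in the convergence of semismooth Newton methods has not been observed.

### 1.2 Contributions

We call $\sigma$ *balanced* if the Jacobian of $\Pi$ at the solution has trace $m$. The following results hold with high probability in the model of Section 2.2, a Gaussian version of the planted tests in [1, Section 5.2].

(1) With the balanced penalty, plain Newton steps converge on a ball of Frobenius radius $c\sqrt n$, a fixed fraction of the norm of the solution (Theorem 7). If the spectrum has bounded density near zero, two steps reduce a normalized error $\delta$ to $C(\delta^{2/3}+\nu)\delta$. Here $\nu$ is a fraction of eigenvalues that may be zero or arbitrarily small.

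(2) The penalty can be estimated from the current iterate by solving one scalar equation. The resulting algorithm needs $O(\log\log(1/\varepsilon))$ iterations with a constant independent of $n$, provided that $\nu$ is polynomially small and the gap is at least inverse polynomial (Theorem 9).

(3) No other multiple of the balanced penalty has a uniform superlinear rate. Reducing the error by a factor $\varepsilon$ can then take $\Omega(\log(1/\varepsilon))$ steps, even from starting points that tend to the solution (Theorem 11).

### 1.3 Notation

Let $\Delta(k)=k(k+1)/2$ and $N=\Delta(n)$. The space $\mathbb S^n$ carries the Frobenius inner product. We write $\|H\|=\|H\|_F/\sqrt n$, and $\|\cdot\|_2$ denotes Euclidean and operator norms. Put $|Z|=\Pi(Z)+\Pi(-Z)$. For a standard Gaussian vector $G$, the Gaussian width of a set $\mathcal K$ is $w(\mathcal K)=\mathbb E\sup_{V\in\mathcal K}\langle G,V\rangle$. We often use that a Lipschitz scalar function acts on symmetric matrices with the same Lipschitz constant in the Frobenius norm.

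### 1.4 Organization

Section 2 rewrites the Newton step and describes the model. Section 3 introduces the balanced penalty and the algorithm, and Section 4 analyzes them. Section 5 proves the lower bound, and Section 6 concludes.

## 2 Preliminaries

### 2.1 An equivalent absolute value equation

For $Z=U\operatorname{diag}(\lambda)U^\top$, define
$$Q(Z)V=U\big([q(\lambda_i,\lambda_j)]\circ U^\top VU\big)U^\top,\qquad q(x,y)=\frac{x+y}{|x|+|y|},\quad q(0,0)=-1 .$$
Then $D(Z)=(I+Q(Z))/2$ is the generalized Jacobian of $\Pi$ used in [1]. The operator $Q(Z)$ is a self-adjoint contraction with $Q(Z)Z=|Z|$. It is the derivative of $|\cdot|$ when $Z$ is nonsingular. Integrating along a segment shifted by $tI$, and letting $t\to0$, gives
$$|Z|-|Z'|=\bar Q(Z-Z'). \tag{3}$$
Here $\bar Q$ lies in the closed convex hull of the $Q(Y)$ with $Y$ in any prescribed neighborhood of $[Z,Z']$.

Let $(X_*,y_*,S_*)$ be a KKT point, with $S_*=M-\mathcal A^*y_*$. Put
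$$L=\ker\mathcal A,\qquad R=P_{L^\perp}-P_L,\qquad Z_\sigma=X_*-\sigma S_* .$$
The Newton equation for (2), without regularization, says that $x^+=D(Z)Z^+$ and $\mathcal Ax^+=b$. Equivalently, $D(Z)Z^+\in X_*+L$ and $(I-D(Z))Z^+\in-\sigma S_*+L^\perp$. Since $Q+R=2P_{L^\perp}D-2P_L(I-D)$, the step is
$$(Q(Z)+R)Z^+=h_\sigma,\qquad h_\sigma:=2\mathcal A^\dagger b+2\sigma P_LM=|Z_\sigma|+RZ_\sigma . \tag{4}$$
This is Newton's method for the absolute value equation $\Psi_\sigma(Z):=|Z|+RZ-h_\sigma=0$; compare [6, 16]. The errors $H=Z-Z_\sigma$ and $H^+=Z^+-Z_\sigma$ satisfy
$$(Q(Z)+R)H^+=r(Z):=|Z_\sigma|-Q(Z)Z_\sigma=Q(Z)H-|Z|+|Z_\sigma| . \tag{5}$$

### 2.2 A planted model

Fix $X_*,S_*\succeq0$ with $X_*S_*=0$, of ranks $r_X$ and $r_S$. Draw the $m$ rows of $\mathcal A$ as independent standard Gaussian vectors in $\mathbb S^n$. Set $b=\mathcal AX_*$ and $M=S_*+\mathcal A^*y_*$ for any $y_*$.

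**Assumption 1.** For constants $\mu,\Lambda>0$ and $p\in(0,2)$, the following hold.

- (A1) $\Delta(n-r_S)+\mu N\le m\le N-\Delta(n-r_X)-\mu N$.
- (A2) $\|X_*+S_*\|\le\Lambda$, and for every $t>0$ the matrix $X_*+S_*$ has at most $n(\Lambda t^p+\nu)$ eigenvalues in $[0,t]$.

Here $1/n\le\nu\le\nu_0$, where $\nu_0=\nu_0(\mu,\Lambda,p)>0$ is sufficiently small.

Condition (A1) is the dimension count for primal and dual nondegeneracy [17], with a margin. Condition (A2) allows $\nu n$ zero eigenvalues, so strict complementarity may fail. The case $p=1$ corresponds to a bounded spectral density near zero.

Until Section 5, the letters $C,c$ denote positive constants that depend only on $\mu,\Lambda,p$. Since $n\ge1/\nu_0$, we may take $n$ large. We write
$$\alpha=\frac{2p}{p+2},\qquad e(\delta)=\delta^\alpha+\nu .$$

### 2.3 Probabilistic tools

We use four standard facts, all found in [18, Sections 5.2, 7.3 and 8.5–8.7].

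- (P1) For $k\ge l$, the singular values of a standard Gaussian $k\times l$ matrix lie within $\sqrt l+t$ of $\sqrt k$ with probability at least $1-2e^{-t^2/2}$.
- (P2) (Chevet) If $A\in\mathbb S^n$ and $G$ is standard Gaussian in $\mathbb S^n$, then $\mathbb E\|AGA\|_2\le C\|A\|_2\|A\|_F$.
- (P3) If $f$ is $K$-Lipschitz on $SO(N)$ for the Frobenius norm, then $\|f-\mathbb Ef\|_{\psi_2}\le CK/\sqrt N$ under Haar measure. Here $\|\cdot\|_{\psi_2}$ is the subgaussian norm.
- (P4) (Talagrand) Let $\mathcal K\ni0$ lie in the ball of radius $\rho$ about $0$. Suppose $\xi_0=0$ and $\|\xi_u-\xi_v\|_{\psi_2}\le K\|u-v\|_2$ on $\mathcal K$. Then $\sup_{\mathcal K}|\xi_u|\le CK(w(\mathcal K)+t\rho)$ with probability at least $1-2e^{-t^2}$.

## 3 A balanced semismooth Newton method

### 3.1 The balanced penalty

Put $\operatorname{df}(Z)=\operatorname{tr}D(Z)$, the trace being taken on $\mathbb S^n$. Let $X,S\succeq0$ satisfy $XS=0$, with ranks $r_X,r_S$ and positive eigenvalues $x_i,s_j$. Then
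$$\operatorname{df}(X-\sigma S)=\Delta(r_X)+r_X(n-r_X-r_S)+\sum_{i,j}\frac{x_i}{x_i+\sigma s_j}. \tag{6}$$
The *balanced penalty* $\sigma_*$ is the solution of
$$\operatorname{df}(X_*-\sigma_*S_*)=m. \tag{7}$$

We first record how the Newton operator depends on $\sigma$.

**Lemma 1.** Let $Q_\sigma=Q(X-\sigma S)$ and $\kappa=(\sigma-1)/(\sigma+1)$. Then $dQ_\sigma/d\log\sigma=-(I-Q_\sigma^2)/2$ and
$$Q_\sigma+R=(I-\kappa Q_1)^{-1}(Q_1+R)(I-\kappa R). \tag{8}$$
If $T=(Q_1+R)^{-1}$ exists, then
$$(Q_\sigma+R)^{-1}=\kappa(I+\kappa Q_\sigma)^{-1}+\frac{(I-\kappa Q_1)T(I-\kappa Q_1)}{1-\kappa^2}, \tag{9}$$
$$\operatorname{tr}\big[(I-Q_\sigma^2)(Q_\sigma+R)^{-1}\big]=2\big(m-\operatorname{df}(X-\sigma S)\big). \tag{10}$$

*Proof.* The $Q_\sigma$ have a common eigenbasis, with eigenvalues $\pm1$ and $(x_i-\sigma s_j)/(x_i+\sigma s_j)$. This gives the derivative and the identity $Q_\sigma=(I-\kappa Q_1)^{-1}(Q_1-\kappa I)$. Then (8) follows from $R^2=I$.

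To obtain (9), invert (8) and use
$$(I-\kappa R)^{-1}=\frac{I+\kappa R}{1-\kappa^2},\qquad RT=I-Q_1T,\qquad I+\kappa Q_\sigma=(1-\kappa^2)(I-\kappa Q_1)^{-1}.$$
Finally, $I-Q_\sigma^2$ is the symmetrized product of $R-Q_\sigma$ and $R+Q_\sigma$. So the left side of (10) equals $\operatorname{tr}(R-Q_\sigma)$, and $\operatorname{tr}R=2m-N$. ∎

**Remark.** By Lemma 1, the derivative of $\log|\det(Q_\sigma+R)|$ in $\log\sigma$ is $\operatorname{df}(X-\sigma S)-m$. Hence, for any SDP with a nonsingular Newton operator, a balanced penalty maximizes the modulus of its determinant.

**Lemma 2.** Under Assumption 1, equation (7) has a unique solution, and $c\le\sigma_*\le C$. For $\sigma\in[\sigma_*/2,2\sigma_*]$,
$$-\frac{d\operatorname{df}(Z_\sigma)}{d\log\sigma}=\tfrac14\operatorname{tr}\big(I-Q(Z_\sigma)^2\big)\ge cN .$$

*Proof.* Condition (A1) gives $r_Xr_S\ge2\mu N$. By (A2), for a small constant $t$, at most $\mu n/4$ eigenvalues of $X_*+S_*$ lie outside $[t,1/t]$. Thus all but $\mu N/2$ of the pairs in (6) have $t^2\le x_i/s_j\le t^{-2}$. It follows that
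$$N-\Delta(n-r_X)-\frac{\mu N}2-\frac{\sigma N}{t^2}\le\operatorname{df}(Z_\sigma)\le\Delta(n-r_S)+\frac{\mu N}2+\frac N{\sigma t^2}.$$
With (A1) and strict monotonicity, this proves the first claim. There are at least $\mu N$ such pairs, and each contributes at least $c$ to the displayed slope. ∎

### 3.2 A globalized method

We encode a complementary pair by $Y=X-S$ and use the merit function $\varphi(Y)=\|\Psi_1(Y)\|$. A Douglas–Rachford sequence serves as a safeguard.

**Algorithm 1.** Set $Y_0=\hat Y_0=0$. For $k=0,1,\dots$:

1. Set $\hat Y_{k+1}=\hat Y_k-\frac12R\Psi_1(\hat Y_k)$.
2. Put $X=\Pi(Y_k)$ and $S=\Pi(-Y_k)$. Solve $\operatorname{df}(X-\sigma S)=m$ for $\sigma$.
3. Take two steps (4) from $Z=X-\sigma S$ to obtain $Z^{++}$. Set $Y'=\Pi(Z^{++})-\Pi(-Z^{++})/\sigma$. If an equation in step 2 or 3 has no unique solution, set $Y'=Y_k$.
4. Let $Y_{k+1}$ minimize $\varphi$ over $\{Y_k,\hat Y_{k+1},Y'\}$.

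## 4 Convergence analysis

### 4.1 Global convergence

**Proposition 3.** If (1) has a KKT point and $Y_*=X_*-S_*$, then $\varphi(Y_k)\le2\|Y_*\|/\sqrt{k+1}$.

*Proof.* The map in step 1 is the average of the identity and the nonexpansive map $Y\mapsto R(h_1-|Y|)$, so it is firmly nonexpansive. Its step lengths $\varphi(\hat Y_k)/2$ are therefore nonincreasing, and their squares sum to at most $\|Y_*\|^2$. Finally, $\varphi(Y_k)\le\varphi(\hat Y_k)$. ∎

### 4.2 Local convergence

Replacing $(M,\sigma)$ by $(\sigma_*M,\sigma/\sigma_*)$ does not change (4). By Lemma 2, it changes $\Lambda$ by a bounded factor. In the proofs of this subsection we therefore take $\sigma_*=1$. We write
$$Z_*=Z_{\sigma_*},\qquad Q_*=Q(Z_*),\qquad T=(Q_*+R)^{-1}.$$

The difference $Q(Z)-Q_*$ has operator norm $2$ as soon as one eigenvalue flips its sign. We show instead that these differences map the unit ball into a set of small width, and that $T$ maps any fixed set of small width almost orthogonally to itself.

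**Lemma 4.** Suppose $Z_0$ has at most $n(\Lambda t^p+\nu)$ eigenvalues in $[-t,t]$ for every $t>0$. Let
$$\mathcal K_\delta(Z_0)=\{(Q(Z)-Q(Z_0))W:\ \|Z-Z_0\|\le\delta,\ \|W\|_F\le1\}.$$
Then $w(\mathcal K_\delta(Z_0))\le Cn\,e(\delta)$. Moreover, $|\operatorname{df}(Z)-\operatorname{df}(Z_0)|\le CNe(\delta)$ whenever $\|Z-Z_0\|\le\delta$.

*Proof.* Put $V=G/\sqrt n$. The width equals $n\,\mathbb E\sup_Z\|(Q(Z)-Q(Z_0))V\|$. Define $\theta$ by $\theta^p=e(\delta)$, so that $\nu\le\theta^p$ and $\delta\le\theta^{1+p/2}$.

For $t\ge\theta$, let $A_t=|Z_0|+tI$ and $U_t=\int_0^\infty e^{-sA_t}Ve^{-sA_t}\,ds$. Then $V=A_tU_t+U_tA_t$. The eigenvalue count gives $\|e^{-s|Z_0|}\|^2\le Cs^{-p}+\nu$. By (P2),
$$\mathbb E\|U_t\|_2\le C\int_0^\infty e^{-2st}\big(s^{-p/2}+\sqrt\nu\big)\,ds\le Ct^{p/2-1}. \tag{11}$$

Let $\Gamma_t=(Z-\mathrm itI)^{-1}$ and $\Gamma^0_t=(Z_0-\mathrm itI)^{-1}$. We have $\|\Gamma_t^0A_t\|_2\le\sqrt2$. The resolvent identity gives $\|\Gamma_t-\Gamma_t^0\|\le\delta/t^2$ and $\|(\Gamma_t-\Gamma_t^0)A_t\|\le\sqrt2\,\delta/t$. Now
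$$\Gamma_tA_tU_t\Gamma_t-\Gamma^0_tA_tU_t\Gamma^0_t=(\Gamma_t-\Gamma_t^0)A_tU_t\Gamma_t+\Gamma_t^0A_tU_t(\Gamma_t-\Gamma_t^0).$$
Adding the transpose yields
$$\|\Gamma_tV\Gamma_t-\Gamma_t^0V\Gamma_t^0\|\le6\delta t^{-2}\|U_t\|_2 . \tag{12}$$

For $(x,y)\ne(0,0)$,
$$q(x,y)=\frac2\pi\int_0^\infty\frac{t^2(x+y)\,dt}{(x^2+t^2)(y^2+t^2)}.$$
Let $q^>$ be the part of this integral over $t\ge\theta$, and let $q^<=q-q^>$. The corresponding operators satisfy
$$Q^>(Z)V=\frac2\pi\int_\theta^\infty t\operatorname{Im}(\Gamma_tV\Gamma_t)\,dt,\qquad \|Q^<(Z)V\|\le C\theta^2\|\Gamma_\theta V\Gamma_\theta\| .$$
The inequality follows from $|q^<(x,y)|\le C\theta^2/(|x-\mathrm i\theta||y-\mathrm i\theta|)$. For $|x|,|y|\le\theta$ this holds because $|q^<|\le1$. For $|y|\ge\max(|x|,\theta)$ it holds because the integrand has modulus at most $2\theta^2/(|y|(x^2+\theta^2))$ on $[0,\theta]$.

Combining these relations with (12),
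$$\|(Q(Z)-Q(Z_0))V\|\le C\delta\int_\theta^\infty\|U_t\|_2\frac{dt}t+C\delta\|U_\theta\|_2+C\theta^2\|\Gamma^0_\theta V\Gamma^0_\theta\| .$$
The right side does not depend on $Z$. Also $\mathbb E\|\Gamma^0_\theta V\Gamma^0_\theta\|\le\|\Gamma_\theta^0\|^2\le C\theta^{p-2}$. By (11), the right side has expectation at most $C(\delta\theta^{p/2-1}+\theta^p)\le Ce(\delta)$.

For the last claim, put $E=Q(Z)-Q(Z_0)$. By the equivalence of Gaussian moments,
$$|\operatorname{tr}E|\le\sqrt N\,(\mathbb E\|EG\|_F^2)^{1/2}\le C\sqrt N\,\mathbb E\|EG\|_F\le CNe(\delta).\qquad∎$$

Balancing enters through the next lemma, which says that $T$ has mean almost zero.

**Lemma 5.** Under Assumption 1, there are an event $\mathcal G$ of probability at least $1-Ce^{-cN}$ and a smooth function $f$ with $|f|,|f'|\le C$ such that $\tilde T=f(Q_*+R)$ equals $T$ on $\mathcal G$ and $\|\mathbb E\tilde T\|_2\le C/N$.

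*Proof.* Let $q_a$ be the eigenvalues of $Q_*$, with orthonormal eigenvectors $e_a$, and put $d_a=(1+q_a)/2$. Then $\sum d_a=m$, and $\sum d_a(1-d_a)\ge cN$ by Lemma 2.

*Invertibility.* Let $E_\pm$ be spanned by the $e_a$ with $\pm q_a>1-\zeta$. Then
$$m\ge\dim E_++\sum_a d_a(1-d_a)-\zeta N .$$
For a small constant $\zeta$ we get $\dim E_+\le m-cN$, and likewise $\dim E_-\le N-m-cN$. Each of $L^\perp$ and $L$ is distributed as the row space of a Gaussian matrix, and $\|P_{L^\perp}H\|_F\ge\|\mathcal AH\|_2/\|\mathcal A\|_2$. By (P1), there is an event $\mathcal G$ of the stated probability on which $P_{L^\perp}$ is bounded below by $c$ on $E_+$, and $P_L$ is bounded below by $c$ on $E_-$.

Suppose $\|H\|_F=1$ and $\|(Q_*+R)H\|_F=\xi\le1$. Since $R$ is an isometry, $\langle H,(I-Q_*^2)H\rangle\le2\xi$. Let $H_\pm$ be the components of $H$ in $E_\pm$. Then $H=H_++H_-+O(\sqrt\xi)$ and $Q_*H=H_+-H_-+O(\sqrt\xi)$. Hence
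$$(Q_*+R)H=2P_{L^\perp}H_+-2P_LH_-+O(\sqrt\xi).$$
The two main terms are orthogonal, so on $\mathcal G$ we have $\xi\ge c_0$ for a constant $c_0>0$. Choose $f$ with $f(x)=1/x$ for $|x|\ge c_0/2$.

*The mean.* The law of $R$ is invariant under orthogonal conjugation. Changing signs of the $e_a$ shows that $\mathbb E\tilde T=\operatorname{diag}(t_a)$ in this basis. Write $R=OR_0O^\top$ with $O$ Haar distributed on $SO(N)$. Then $\tilde T$ is $C$-Lipschitz in $O$, so its entries have variance $O(1/N)$ by (P3).

For $a\ne b$, let $K=e_ae_b^\top-e_be_a^\top$. By invariance, the derivative of $\tilde T$ along $e^{sK}Re^{-sK}$ at $s=0$ has mean zero. This derivative is bounded, and on $\mathcal G$ it equals $-T[K,R]T$. Using $RT=I-Q_*T$ and its transpose,
$$(T[K,R]T)_{ab}=\big([T,K]+T[Q_*,K]T\big)_{ab}=T_{aa}-T_{bb}+(q_a-q_b)(T_{aa}T_{bb}+T_{ab}^2).$$
Taking expectations gives
$$t_a(1-q_bt_b)-t_b(1-q_at_a)=O(1/N).$$
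On $\mathcal G$ we have $1-q_aT_{aa}=((I+Q_*R)^{-1})_{aa}\ge1/2$, because $Q_*R$ is a contraction. Thus $1/3\le1-q_at_a\le C$, and the numbers $t_a/(1-q_at_a)$ agree up to $O(1/N)$.

By (7) and (10), $\sum_a(1-q_a^2)t_a=O(Ne^{-cN})$. Since $\sum_a(1-q_a^2)\ge cN$, a weighted average of these numbers is $O(1/N)$. Hence every $t_a$ is $O(1/N)$. ∎

**Lemma 6.** Let $\mathcal K\ni0$ be a deterministic set of matrices of Frobenius norm at most $4$, and let $t\ge1$. On $\mathcal G$, outside an event of probability $2e^{-t^2}$,
$$\sup_{U,V\in\mathcal K}|\langle U,TV\rangle|\le C\,\frac{w(\mathcal K)+t}n .$$

*Proof.* Let $\xi_{U,V}=\langle U,(\tilde T-\mathbb E\tilde T)V\rangle$. An increment of $\xi$ is the inner product of $\tilde T-\mathbb E\tilde T$ with $U\otimes V-U'\otimes V'$. By (P3), its subgaussian norm is at most $C(\|U-U'\|_F+\|V-V'\|_F)/n$. Apply (P4) on $\mathcal K\times\mathcal K$, and then Lemma 5. ∎

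**Theorem 7.** Let Assumption 1 hold. There is a constant $\delta_0>0$ such that, with probability at least $1-Ce^{-c\nu^2n^2}$, the following holds for all $\sigma$ and $Z$ with $|\log(\sigma/\sigma_*)|\le\delta_0$ and $\delta:=\|Z-Z_\sigma\|\le\delta_0$. The operators $Q(Z)+R$ and $Q(Z^+)+R$ have inverses of norm at most $C$, we have $\|\Psi_\sigma(Z)\|\ge c\delta$ and $\|Z^+-Z_\sigma\|\le C\delta$, and
$$\|Z^{++}-Z_\sigma\|\le C\big(\delta^\alpha+\nu+|\log(\sigma/\sigma_*)|\big)\,\delta\le\delta/2 . \tag{13}$$

*Proof.* For $j\ge1$ define $\delta_j$ by $\delta_j^\alpha=2^j\nu$. Apply Lemmas 4 and 6 to $\mathcal K_{\delta_j}(Z_*)$ with $t=n\,e(\delta_j)$. A union bound gives, with the stated probability,
$$\|(Q(Y')-Q_*)\,T\,(Q(Y)-Q_*)\|_2\le Ce(\rho)$$
for all $\rho>0$ and all $Y,Y'$ within distance $\rho$ of $Z_*$.

The map $\psi(Y)=\Pi(Y)-\Pi(-Y)/\sigma$ is $2$-Lipschitz and sends $Z_\sigma$ to $Z_*$. By Lemma 1, $\|Q(Y)-Q(\psi(Y))\|_2\le|\log\sigma|/2$. Let $\mathcal E_\rho$ be the closed convex hull of $\{Q(Y)-Q_*:\|Y-Z_\sigma\|\le\rho\}$. Then
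$$\|E'TE\|_2\le C\big(e(\rho)+|\log\sigma|\big)\qquad\text{for all }E,E'\in\mathcal E_\rho. \tag{14}$$
If $\rho$, $\delta_0$ and $\nu_0$ are small, then $\|(TE)^2\|_2\le1/2$. Consequently
$$(Q_*+E+R)^{-1}=(I-TE)\big(I-(TE)^2\big)^{-1}T$$
has norm at most $C_1$, a constant bounding $2(1+2\|T\|_2)\|T\|_2$.

Take $\rho=(2C_1+2)\delta$. By (3), there are $E,\bar E\in\mathcal E_\rho$ with $Q(Z)=Q_*+E$ and
$$\Psi_\sigma(Z)=(Q_*+\bar E+R)H,\qquad r(Z)=(E-\bar E)H.$$
This gives $\|\Psi_\sigma(Z)\|\ge\delta/C_1$ and, by (5), $\|H^+\|\le2C_1\delta$. Equation (5) also gives
$$H^+=T\big[(E-\bar E)H-EH^+\big].$$
The same argument at $Z^+$ yields $E',\bar E'\in\mathcal E_\rho$ with $\|H^{++}\|\le C_1\|(E'-\bar E')H^+\|$. Substituting the expression for $H^+$ and using (14) proves (13), after decreasing $\delta_0$ and $\nu_0$. ∎

### 4.3 Complexity analysis

For very small errors we use the usual strong semismoothness estimate [3], with an explicit constant.

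**Lemma 8.** If the nonzero eigenvalues of $Z_\sigma$ have modulus at least $g$, then $\|r(Z)\|_F\le12\|H\|_F^2/g$.

*Proof.* The definition of $Q$ gives
$$|Z|\,r+r\,|Z|=H^2-(|Z|-|Z_\sigma|)^2 .$$
Let $P$ be the spectral projector of $Z$ for $(-g/2,g/2)$. Then $\|r-PrP\|_F\le4\|H\|_F^2/g$. The Hoffman–Wielandt inequality gives $\|ZP\|_F\le\|H\|_F$, so $\|Z_\sigma P\|_F\le2\|H\|_F$. Hence
$$\|PrP\|_F\le2\operatorname{tr}(P|Z_\sigma|P)\le2\|Z_\sigma P\|_F^2/g\le8\|H\|_F^2/g.\qquad∎$$

**Theorem 9.** On the event of Theorem 7, the following hold for all $\varepsilon\in(0,1/100)$.

- (C1) $c\min(\|Y-Y_*\|,1)\le\varphi(Y)\le2\|Y-Y_*\|$ for every $Y\in\mathbb S^n$.
- (C2) Algorithm 1 satisfies $\|Y_k-Y_*\|\le\varepsilon$ whenever
$$k\ge C\Big(\log\log\frac1\varepsilon+\frac{\log(1/\varepsilon)}{\log(1/\nu)}\Big).$$
- (C3) Suppose that, for some $\ell>1$, we have $\nu\le n^{-1/\ell}$ and the nonzero eigenvalues of $X_*+S_*$ are at least $n^{-\ell}$. Then $k\ge C_\ell\log\log(1/\varepsilon)$ suffices, where $C_\ell$ depends only on $\ell,\mu,\Lambda,p$. Moreover, iteration (4) with $\sigma=\sigma_*$, started within $\delta_0$ of the solution, reduces its error by a factor $\varepsilon$ within $C_\ell\log\log(1/\varepsilon)$ steps.

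*Proof.* (C1) The upper bound is clear. For a complementary pair,
$$\Psi_\sigma(X-\sigma S)=2P_{L^\perp}(X-X_*)+2\sigma P_L(S-S_*).$$
So for $c\le\sigma\le C$, the residual and the error of $X-\sigma S$ are comparable to those of $X-S$. Theorem 7 then gives $\varphi(Y)\ge c_1\|Y-Y_*\|$ on a ball of constant radius $\rho$, with $c_1\le1$. The zero set of $\varphi$ is the fixed point set of a nonexpansive map. It is convex, and hence equals $\{Y_*\}$.

Suppose $Y$ lies outside the ball and $\varphi(Y)<c_1\rho/2$. The Douglas–Rachford sequence from $Y$ converges to $Y_*$, with nonincreasing $\varphi$ and steps shorter than $\rho/2$. Some iterate then has distance in $[\rho/2,\rho]$ from $Y_*$, which contradicts the local bound.

(C2) Write $\varphi_k=\varphi(Y_k)$. By Proposition 3, $\varphi_k$ falls below any prescribed constant after a constant number of iterations. From then on $\|Y_k-Y_*\|\le C\varphi_k$. Lemma 4, applied at $Z_\sigma$, gives
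$$|\operatorname{df}(X-\sigma S)-\operatorname{df}(Z_\sigma)|\le CNe(\varphi_k)\qquad\text{for }\sigma\in[\sigma_*/2,2\sigma_*].$$
By Lemma 2 and (6), the equation in step 2 has a unique root, and $|\log(\sigma/\sigma_*)|\le Ce(\varphi_k)$. Theorem 7 now gives
$$\varphi_{k+1}\le C(\varphi_k^\alpha+\nu)\varphi_k\le\varphi_k/2. \tag{15}$$
The decay is doubly exponential while $\varphi_k^\alpha\ge\nu$. Afterwards each iteration gains a factor $2C\nu\le\sqrt\nu$.

(C3) Let $\delta$ be the current error. By (5) and Lemma 8, the contraction factor of two Newton steps is also at most $Cn^{\ell+1/2}\delta$. If $\delta\le n^{-2\ell-1}$, this is at most $C\sqrt\delta$. Otherwise $\nu\le\delta^{1/(\ell(2\ell+1))}$, and we use (15), or (13) with $\sigma=\sigma_*$. In all cases the factor is at most $\min(1/2,C\delta^{\alpha'})$, where $\alpha'>0$ depends only on $p$ and $\ell$. ∎

**Remark.** The authors of [1] conjecture from their plots that an error bound holds on their planted instances. Statement (C1) proves such a bound for the present model, with a constant independent of $n$.

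## 5 A lower bound for unbalanced penalties

If $\sigma\ne\sigma_*$, the inverse (9) has a deterministic term, which returns part of the linearization error to the entries where it arose. On a fixed diagonal block $\Omega$ of $Z_\sigma$, and with $\sigma_*=1$, this term leads to the model recursion
$$\big(Q(\Omega+B_k)+\kappa^{-1}I\big)B_{k+1}=|\Omega|-Q(\Omega+B_k)\Omega. \tag{16}$$
We first construct a slow orbit of (16), in which the error passes to a smaller eigenvalue at each step. We then show that (4) follows this orbit.

**Lemma 10.** For each $\sigma\in(0,1)$ there is $c_\sigma>0$ with the following property. For every $J$ there are a diagonal matrix $\Omega\succeq0$ of order $J+2$ and $B_0\neq 0$ such that, for $k\le J$, the matrices $\Omega+B_k$ are nonsingular and $\|B_k\|_2\ge c_\sigma^{k+1}\|B_0\|_F$.

*Proof.* Put $\gamma=1-\sigma$. For $\Omega\succeq0$ and $D=D(\Omega+B)$, recursion (16) reads $B^+=-\gamma(I-D+\sigma D)^{-1}(I-D)\Omega$. Suppose $\Omega+B$ has a unit eigenvector $u$ with eigenvalue $-\eta<0$ and is positive definite on $u^\perp$. Put
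$$\rho=u^\top\Omega u,\qquad g=\Omega u-\rho u,\qquad s=\eta/\sigma,\qquad P=I-uu^\top .$$
Then
$$B^+=-\gamma(\rho uu^\top+ua^\top+au^\top),\qquad a\perp u,\quad(\Omega+B+sI)a=sg. \tag{17}$$

*The construction.* Let $t>0$ be small and $\theta=t^{5/2}$. Below, $O(\cdot)$ and $o(\cdot)$ refer to $t\to0$ and are uniform in $k$ and $J$. Index the coordinates by $0,\dots,J,\infty$; the range $i>k$ includes $\infty$. Let $\Omega=\operatorname{diag}(\lambda_i)$ with $\lambda_i=t^{3i}$ and $\lambda_\infty=0$. Define the unit vector $v$ by $v_i=\theta(1-\theta^2)^{i/2}$ and $v_\infty=(1-\theta^2)^{(J+1)/2}$.

At step $k$ we divide $\Omega$ and $B$ by $t^{3k}$, so that $\lambda_k=1$ and $\lambda_{k+1}=t^3$. In these units we prove by induction that $\Omega+B$ has the form above and that:

- (I1) $B=-(u+d)z^\top-z(u+d)^\top$ for some $z$ and some $d\perp u$ with $\|d\|_2\le2\theta$.
- (I2) $1/2\le\eta/(\gamma^3t^2)\le2$ and $0.9\le u_k/(\gamma\theta)\le1.1$.
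- (I3) $\sum_{i<k}\lambda_iu_i^2\le t^{1/2}\theta^2$.
- (I4) For $i>k$ we have $u_i>0$, and both $|\log(u_iv_\infty/(u_\infty v_i))|$ and $|d_i/u_i-d_\infty/u_\infty|$ are at most $\lambda_i/\theta$.

For $k=0$, obtain $u$ from $v$ by replacing $v_0$ with $\gamma\theta$ and normalizing. Take $d=0$ and $\Omega+B_0=P\Omega P-\gamma^3t^2uu^\top$. Then (I1)–(I4) hold and $\|B_0\|_F=O(t^2)$.

Assume the claims at a step $k<J$. They imply that $s$ is of order $t^2$, that $\sum_{i\le k}u_i^2=O(\theta^2)$, and that $u_i\le2\theta$ for $k<i\le J$. They also imply
$$u_{k+1}=(1+o(1))\theta,\qquad \rho=(1+o(1))u_k^2,\qquad d_\infty/u_\infty=o(1),\qquad\sum_i\min(s,\lambda_i)u_i^2=o(\theta^2). \tag{18}$$

*Step 1: the vector $a$.* From (I1) and $Bu=-(\rho+\eta)u-g$ we get
$$PBP=-dg^\top-gd^\top+(\rho+\eta)dd^\top .$$
For $x\perp u$ we have $|g^\top x|\le(\rho\,x^\top\Omega x)^{1/2}$, and hence $|x^\top Bx|\le o(1)\,x^\top(\Omega+sI)x$. Testing the equation for $a$ against $a$ gives $a^\top(\Omega+sI)a=O(s^2\theta^2)$. Thus $g^\top a=O(s\theta^2)$ and $d^\top a=O(\sqrt s\,\theta^2)$. Substituting these bounds into the same equation yields
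$$a_i=\frac s{\lambda_i+s}\,(\beta_1\lambda_iu_i+\beta_2u_i+\beta_3d_i),\qquad\beta_1=1+o(1),\quad\beta_2,\beta_3=O(\theta^2), \tag{19}$$
with scalars $\beta_j$ independent of $i$. Since $a^\top u=0$, the last relation in (18) improves this to $\beta_2=o(\theta^2)$. Using that relation once more,
$$\|(\Omega+\theta^2I)^{-1/2}a\|_2=o(\theta). \tag{20}$$

*Step 2: the new eigenvalue.* On $u^\perp$ the quadratic form of $\Omega+B^+$ equals that of $\Omega$. It is positive definite there because $u_\infty\ne0$. So at most one eigenvalue of $\Omega+B^+$ is nonpositive. By (20),
$$|(u^\top x)(a^\top x)|\le o(1)\,x^\top(\Omega+\theta^2I)x\qquad\text{for all }x.$$
The least eigenvalue $-\eta^+$ is therefore at least $-(1+o(1))\gamma\rho$. Testing with the restriction of $u$ to the indices $i>k$ gives the reverse bound. Hence
$$\eta^+=(1+o(1))\gamma u_k^2, \tag{21}$$
which is of order $\theta^2=t^5$.

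*Step 3: the new eigenvector.* Normalize the eigenvector $x$ by $u^\top x=1$. Then $(\Omega+\eta^+I)x=\beta_0u+\gamma a$ for a scalar $\beta_0$. The indices $i>k+1$ carry all but $O(\theta^2)$ of the mass of $u$, and they have $\lambda_i\le t^6=o(\eta^+)$. So the normalization and (20) give $\beta_0=(1+o(1))\eta^+$. From (19) and (I4) we obtain
$$\begin{aligned}
|x_i|&=O(s)\,(|u_i|+|d_i|)/\lambda_i&&(i\le k),\\
x_{k+1}&=(1+o(1))\gamma\theta,\\
x_i/u_i&=\omega\,\big(1+O(\lambda_i/\theta^2)\big)&&(i>k+1),
\end{aligned} \tag{22}$$
where $\omega=x_\infty/u_\infty=1+o(1)$.

*Step 4: the invariants.* Put $u^+=x/\|x\|_2$ and $d^+=\|x\|_2u-u^+$. Then $B^+$ has the form in (I1), and
$$\|d^+\|_2^2=\|x-u\|_2^2\le\|x-\omega u\|_2^2\le(1.21\gamma^2+\sigma^2+o(1))\theta^2\le4\theta^2 .$$
Now divide by $t^3$, so that $\lambda_i^+=\lambda_i/t^3$. Claim (I2) follows from (21) and the second line of (22). The first line gives $\sum_{i\le k}\lambda_i^+x_i^2=O(t\theta^2)$, which proves (I3). By the third line, the old (I4) and the identity $d_i^+/u_i^+=\|x\|_2^2u_i/x_i-1$, both quantities in the new (I4) are $O(\lambda_i^+/t^2)$. This is at most $\lambda_i^+/\theta$ for small $t$.

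The induction thus closes for some $t$ depending only on $\sigma$. Since $\Omega\succeq0$, in the original units $\|B_k\|_2\ge\frac12\gamma^3t^{3k+2}$. ∎

**Theorem 11.** Fix $\varrho>0$ with $\varrho\ne1$, and let $\sigma=\varrho\sigma_*$. There is $c_\varrho>0$ such that the following holds for every $J$. For all large $n$ there is a planted pair satisfying Assumption 1 with $\mu=1/5$, $\Lambda=p=1$ and $\nu=n^{-1/2}$, and the hypothesis of (C3) with $\ell=2$. There are also starting points with $0<\|Z^0-Z_\sigma\|_F=O(1/n)$ for which, with probability tending to one, the iterates of (4) satisfy
$$\|Z^k-Z_\sigma\|\ge c_\varrho^{\,k}\,\|Z^0-Z_\sigma\|\qquad(0\le k\le J).$$

*Proof.* First let $\varrho<1$, and take $\Omega$ and $B_k$ from Lemma 10 with parameter $\varrho$. Put
$$X_*=\operatorname{diag}(\Omega/n,I,0),\qquad S_*=\operatorname{diag}(0,0,I),\qquad m=\lfloor N/2\rfloor,$$
where the orders of the identity blocks differ by at most one. The hypotheses hold for large $n$. Normalize $\sigma_*=1$ as before, and write $Q_\sigma=Q(Z_\sigma)$. Let $\hat B_k$ be $B_k/n$ placed in the first block, and set $Z^0=Z_\sigma+\hat B_0$. Asymptotic notation now refers to $n\to\infty$ with $J$ fixed.

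Call $W$ *flat* if
$$\|W\|_F=O(1/n),\qquad\|W\|_2=o(1/n),\qquad\sup_{\|Y-Z_\sigma\|\le1/n}\|(Q(Y)-Q_\sigma)W\|_F=o(1/n).$$
Let $T'$ be the second term in (9). Consider the union of $\mathcal K_{1/n}(Z_\sigma)$, the set $\{vv^\top:\|v\|_2\le1\}$, and the Frobenius unit ball of the first block. By Lemma 4 and (P2), this union has width $o(n)$, and so does its image under $I-\kappa Q_*$. Apply Lemma 6 to that image with $t=\sqrt n$. With probability tending to one, $T'V$ is then flat for every $V$ supported on the first block with $\|V\|_F=O(1/n)$.

We show by induction that $Z^k=Z_\sigma+\hat B_k+W_k$ with $W_k$ flat. Put $Y=Z_\sigma+\hat B_k$. Let $v_i$ be orthonormal eigenvectors of $\Omega+B_k$, with eigenvalues $\mu_i\ne0$. Since $\|(nZ^k-\mu_iI)v_i\|_2=o(1)$, the spectral measure of $nZ^k$ at $v_i$ converges to the point mass at $\mu_i$. The function $q$ is bounded, scale invariant, and continuous at $(\mu_i,\mu_j)$. Therefore
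$$\|(Q(Z^k)-Q(Y))V\|_F=o(\|V\|_F)\quad\text{for }V\text{ supported on the first block}. \tag{23}$$
From here on, errors are in the Frobenius norm. By (3) and flatness, $|Z^k|-|Y|=Q(Z^k)W_k+o(1/n)$. With (5) and (23), this gives $r(Z^k)=r(Y)+o(1/n)$.

Let $V=(Q_\sigma+\kappa^{-1}I)\hat B_{k+1}$, which is supported on the first block. Then $W=T'V$ is flat, and (9) gives $(Q_\sigma+R)(\hat B_{k+1}+W)=V$. By (23) and (16),
$$(Q(Z^k)+R)(\hat B_{k+1}+W)=(Q(Y)+\kappa^{-1}I)\hat B_{k+1}+o(1/n)=r(Z^k)+o(1/n).$$
The operator $Q(Z^k)+R$ has a bounded inverse. This follows from (8) and Theorem 7, applied at $\Pi(Z^k)-\Pi(-Z^k)/\sigma$. So (5) gives $Z^{k+1}-Z_\sigma=\hat B_{k+1}+W+o(1/n)$, which completes the induction.

It follows that $n\|Z^k-Z_\sigma\|_F\ge\|B_k\|_2-o(1)$, and Lemma 10 proves the claim.

For $\varrho>1$, note that at nonsingular iterates (16) is invariant under $(\Omega,B_k,\kappa)\mapsto(-\Omega,-B_k,-\kappa)$. Apply Lemma 10 with parameter $1/\varrho$, place the small block in $S_*$, and repeat the argument. ∎

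**Remark.** By continuity of a finite orbit of (16), the zero eigenvalue of $\Omega$ may be replaced by a small positive one. Strict complementarity therefore does not remove the lower bound.

## 6 Conclusion

In the planted Gaussian model, the equation $\operatorname{tr}D(Z)=m$ identifies the only penalty, among its fixed multiples, at which the semismooth Newton iteration is superlinear uniformly in the dimension. Under the hypothesis of (C3), reducing the error by a factor $\varepsilon$ takes $O(\log\log(1/\varepsilon))$ steps at this penalty, and can take $\Omega(\log(1/\varepsilon))$ steps at any other multiple.

The analysis covers the unregularized step, with ranks of order $n$ and $m$ of order $n^2$. The lower bound is a worst case over spectra and starting points. We have run no numerical experiments. Low-rank solutions and structured constraints remain open, although the balancing rule can be evaluated for them as well.
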